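# Mining the Situation with Missing Context: Optimal Prediction under Outages and Hardness under Adaptive Retrieval

Claude

*Autonomous unpublished manuscript*

***Abstract*—When any subset of $D$ context features can be missing, a prediction system faces $2^D$ situations, each with its own best predictor. We ask when all of these predictors can be learned in polynomial time. For outages that may be adversarial but do not depend on the current readings, we give an online algorithm with regret $O(D^2\log(D\kappa T))$ against the best linear predictor for every pattern. Here $1/\kappa$ bounds the smallest eigenvalue of the data's second-moment matrix from below. For Gaussian data this benchmark is the Bayes predictor, and we prove a lower bound that matches in $D$, $\kappa$ and $T$. For i.i.d. outages, $\kappa$ disappears from the sample complexity. We then let each feature be retrieved according to the readings seen so far, so that the data are missing at random. Nearly the same regret remains statistically attainable. However, if learning parity with noise is hard, every polynomial-time learner has nearly linear regret, even for Gaussian data with $\kappa\le D$ and a known retrieval rule.**

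## I. Introduction

A traffic forecast draws on many inputs, such as loop detectors, incident reports and the outputs of models trained on historical data. These inputs are rarely all present. Detectors fail, reports are lost, and a system may skip some inputs to save communication.

Xu, Deng, Demiryurek, Shahabi and van der Schaar [1] argued that a forecasting system should be measured against the best predictor for each situation, although training one model per situation is infeasible. They studied missing context experimentally. They also suggested reducing retrieval cost by finding the context dimensions that matter in a given situation. We consider their benchmark when the situation is the set of available inputs.

There are two difficulties. The first is that there are $2^D$ patterns, and none need occur twice. The second is that neighboring sensors are nearly collinear. The useful signal may then lie in tiny differences between readings, and the relevant differences change with the pattern. Likelihood methods handle both difficulties statistically, but the likelihood of incomplete data is not concave.

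We show that tractability depends on why the inputs are missing.

- **Outages.** If the pattern does not depend on the current readings, a recursive least-squares algorithm attains regret $O(D^2\log(D\kappa T))$ in polynomial time (Theorem 1). This is minimax optimal, including the term $\log\kappa$ (Theorem 2). For i.i.d. patterns, polynomially many samples suffice however large $\kappa$ is (Theorem 3).
- **Adaptive retrieval.** If earlier readings determine which input is read next, the data are missing at random in the sense of Rubin [2], and likelihood inference can ignore the retrieval rule. We prove that prediction nevertheless becomes cryptographically hard (Theorem 4).

Thus "missing completely at random" and "missing at random" are computationally different assumptions, already for the multivariate normal model.

Section II discusses earlier work and Section III gives the model. Section IV presents the algorithm and its matching lower bound. Section V contains extensions, Section VI treats adaptive retrieval, and Section VII concludes.

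## II. Related Work

### A. Prediction with missing features

The regret bounds of [1] assume a fully observed context and Hölder continuous rewards. We replace smoothness by a moment assumption, which lets different patterns share information.

Le Morvan et al. [3] and Ayme et al. [4] study one regression per pattern, whose cost grows with the number of patterns that occur. Rostamizadeh et al. [5] give online guarantees against a restricted class of pattern-dependent predictors. Hazan et al. [6] and Le Morvan et al. [7] approximate the pattern-dependent matrix inverse by a polynomial, whose degree grows with the condition number. Moment methods [8], [9], [10] estimate covariances directly, and their error is amplified when a nearly singular matrix is inverted. Table I compares these approaches with ours.

| Approach | Limitation or guarantee |
|---|---|
| One regression per pattern | Up to $2^D$ separate models |
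| Polynomial expansion in the pattern | Degree grows with $\kappa$ |
| Entrywise covariance estimates | Error grows polynomially with $\kappa$ |
| Maximum likelihood or Bayes | No polynomial-time guarantee |
| This paper | Regret $O(D^2\log(D\kappa T))$ in polynomial time |

TABLE I: APPROACHES TO PREDICTION UNDER OUTAGES.

### B. Missingness mechanisms and computation

The usual method for data missing at random is EM [11], which can stop at local optima. Chérief-Abdellatif and Näf [12] prove posterior contraction under general mechanisms of this kind. Computational barriers are known for worst-case matrix completion [13] and when missingness may depend on unobserved values [14]. In Theorem 4 the data are i.i.d., the model is correct, and missingness depends only on observed values. We know of no earlier hardness result in that setting.

### C. Techniques

Fitting a linear covariance model by reweighted least squares goes back to Anderson [15]. Our potential is the usual one for recursive least squares [16]. Down-weighting uncertain observations appears in [17], and preconditioning one scale at a time appears in [18]. Our step is to choose a matrix weight for each pattern, so that the noise caused by a wrong weight is paid for by the progress of the same update. The hardness proof converts a noisy bit into a Gaussian, as the rejection kernels of [19] do.

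## III. Problem Formulation

### A. Problem setting

Request $t$ has a vector $X^t=(X_0^t,X_1^t,\dots,X_D^t)$ of length $n=D+1$. The label $X_0^t$ is the future traffic. The other entries are context features, which may include forecasts of base predictors. The learner sees a pattern $S^t\subseteq\{1,\dots,D\}$ and the entries $X^t_{S^t}$. It predicts $y^t$ and then receives the label. Missing entries are never revealed.

Let $\mathcal F_t$ contain the pattern $S^t$ and everything from earlier slots. Until Section VI we assume the following.

**Assumption.** *There is an unknown matrix $\Sigma$ with $\Sigma_{ii}\le1$ and $\Sigma\succeq I/\kappa$, and a known $\nu\ge1$, such that for every symmetric $Q$,*

$$E[X^tX^{t\top}\mid\mathcal F_t]=\Sigma,\qquad \operatorname{Var}(X^{t\top}QX^t\mid\mathcal F_t)\le\nu\operatorname{tr}(Q\Sigma Q\Sigma).\tag{1}$$

Patterns may therefore be chosen by an adversary who knows $\Sigma$ and the whole past.

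We call the data *Gaussian* if the $X^t$ are independent draws from a normal law that is either centered or has a feature $X_1\equiv1$ that is always present. Then (1) holds with $\nu=2$. It also holds with $\nu=O(1)$ for affine images of independent variables of bounded kurtosis.

### B. The role of conditioning

Suppose two detectors read $g$ and $g+\epsilon X_0$, where $g$ is common to both and independent of $X_0$. Each alone is almost useless, while together they determine the label. If their covariances are estimated from different subsets of the requests, sampling errors swamp the variance $\epsilon^2$ of their difference. We want the cost of learning to grow only as $\log(1/\epsilon)$.

### C. Performance metric

Let $f_S^*$ be the best linear predictor of $X_0$ from $X_S$, and let $\sigma_S^2\le1$ be its mean squared error. The regret is

$$\mathrm{Reg}(T)=E\sum_{t=1}^T\Big[(X_0^t-y^t)^2-\big(X_0^t-f^*_{S^t}(X^t_{S^t})\big)^2\Big].\tag{2}$$

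We write $r_t$ for the conditional expectation of the $t$-th term given $\mathcal F_t$. For Gaussian data, $f_S^*$ is the conditional mean. It is then at least as good as every context-dependent selection among the available base predictors.

Running times count operations on real numbers. Symmetric eigendecomposition and solving a monotone scalar equation are treated as standard subroutines. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

## IV. Pattern-Aware Adaptive Prediction

### A. Algorithm description

The symmetric $n\times n$ matrices form a Euclidean space of dimension $p=n(n+1)/2$. The algorithm keeps an estimate $\hat\Sigma$ in this space and a positive definite operator $H$ on it. For the current pattern, put $A=\{0\}\cup S$, and let $V=\Sigma_A$ and $\hat V=\hat\Sigma_A$ be the principal submatrices. Three objects depend on a number $\lambda\ge0$.

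- **Weight.** $W=|\hat V|+\lambda I$, where $|\hat V|=(\hat V^2)^{1/2}$.
- **Whitening map.** $\Phi Q=W^{-1/2}Q_AW^{-1/2}$, with adjoint $\Phi^*$.
- **Leverage.** $h(\lambda)=\operatorname{tr}(\Phi H^{-1}\Phi^*)$, with $h(0)=\infty$ if $\hat V$ is singular.

The leverage measures the uncertainty about $V$ at the scale $W$. If it is small at $\lambda=0$, the algorithm uses its estimate. Otherwise it inflates $W$ until the leverage is a small constant, and learns at that scale.

**Algorithm** Pattern-Aware Prediction (PA-Predict)

```
 1: Initialize Σ̂ = 0, H = Id/n², c = 1/(8ν).
 2: for each request do
 3:     Receive S and X_S.
 4:     if h(0) ≤ c then set λ = 0
 5:     else set λ = 3νn² and halve it until h(λ) > c/4.
 6:     if λ = 0, V̂ ≻ 0 and min{ bᵀV̂b : b₀ = 1 } ≤ 2 then
 7:         predict y = −(b̂_S)ᵀX_S, where b̂ is the minimizer
 8:     else predict y = 0.
 9:     Receive X₀ and set z = W^(−1/2) X_A.
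10:     H = H + Φ*Φ.
11:     Σ̂ = Σ̂ + H⁻¹Φ*(zzᵀ − ΦΣ̂).
12: end for
```

The algorithm needs neither $\kappa$ nor $T$. To check line 5, let $w_a$ be the eigenvalues of $|\hat V|$. In its eigenbasis,

$$h(\lambda)=\sum_{a,b}\frac{k_{ab}}{(w_a+\lambda)(w_b+\lambda)},\qquad k_{ab}\ge0,\quad k_{aa}\ge\frac1{\|H\|}.$$

Hence $h$ is strictly decreasing and $h(\lambda/2)\le4h(\lambda)$. At the starting value, $h\le n^4/\lambda^2\le c$. Writing $h_t$ for the leverage finally used in slot $t$, we obtain

$$h_t\le c,\qquad \mathbf 1\{\lambda_t>0\}\le32\nu h_t.\tag{3}$$

While the search continues we have $\lambda>\min_aw_a$, since otherwise $h(\lambda)\ge h(0)/4>c/4$. This gives $h(\lambda)\ge1/(4\lambda^2\|H\|)$, so there are $O(\log(\nu n(1+\|H\|)))$ halvings.

### B. Learning regret analysis

Let $e=\Sigma-\hat\Sigma$, and define

$$\Psi=\langle e,He\rangle,\qquad M=\Phi\Sigma,\qquad\Delta=\Phi e.$$

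Since $\|\Phi\hat\Sigma\|\le1$, we have

$$\|M\|\le1+\|\Delta\|_F.\tag{4}$$

Thus the whitened observation can have a large variance only when the whitened error is large. Lemma 1 shows that in this case the update gains more than the noise costs.

**Lemma 1.** *In every slot, $E[\Psi_{t+1}\mid\mathcal F_t]\le\Psi_t-\frac12\|\Delta_t\|_F^2+2\nu h_t$.*

*Proof.* Put $H'=H+\Phi^*\Phi$, $L=\Phi H^{-1}\Phi^*$ and $N=zz^\top-M$. The new error is $H'^{-1}(He-\Phi^*N)$, and $N$ has conditional mean zero. Therefore

$$E[\Psi_{t+1}\mid\mathcal F_t]=\langle He,H'^{-1}He\rangle+E[\langle\Phi^*N,H'^{-1}\Phi^*N\rangle\mid\mathcal F_t].$$

By the Woodbury identity, the first term is $\Psi_t-\langle\Delta,(I+L)^{-1}\Delta\rangle$. Since $\|L\|\le h_t\le1/8$, it is at most $\Psi_t-\frac89\|\Delta\|_F^2$.

The second term is at most $E[\langle N,LN\rangle\mid\mathcal F_t]$. For a symmetric $U$ with $\|U\|_F=1$, (1) gives

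$$E[\langle U,N\rangle^2\mid\mathcal F_t]\le\nu\operatorname{tr}(UMUM)\le\nu\|M\|^2.$$

Expanding $L$ in its eigenbasis and using (4), we bound the second term by

$$\nu h_t\|M\|^2\le2\nu h_t+2\nu h_t\|\Delta\|_F^2\le2\nu h_t+\tfrac14\|\Delta\|_F^2 .$$

Adding the two bounds proves the lemma. □

Next we bound the total leverage.

**Lemma 2.** *Let $\Lambda=p\ln(8n^2\kappa^2T)$. Then*

$$E\sum_{t\le T}h_t\le2\Lambda,\qquad E\sum_{t\le T}\|\Delta_t\|_F^2\le2+8\nu\Lambda.$$

*Proof.* Since $\Psi_1\le1$, Lemma 1 gives

$$E\sum_t\|\Delta_t\|_F^2\le2+4\nu E\sum_th_t\le2+T/2.\tag{5}$$

From $V\succeq I/\kappa$ we get $M\succeq W^{-1}/\kappa$, so $\|\Phi\|\le\|W^{-1}\|\le\kappa\|M\|$. By (4) and (5),

$$E\|n^2H_{T+1}\|\le1+2n^2\kappa^2(T+2+T/2)\le8n^2\kappa^2T.\tag{6}$$

Each slot increases $\ln\det H$ by $\ln\det(I+L)\ge\ln(1+h_t)\ge h_t/2$. Hence $\sum_th_t\le2p\ln\|n^2H_{T+1}\|$. Jensen's inequality and (6) give the first claim, and (5) gives the second. □

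Lemma 3 converts the whitened error into prediction error, with no factor of $\kappa$.

**Lemma 3.** *Both $r_t$ and $\min\{1,r_t/\sigma_{S^t}^2\}$ are at most $12\|\Delta_t\|_F^2+\mathbf 1\{\lambda_t>0\}$.*

*Proof.* Predicting zero has risk at most one, which settles the case $\lambda>0$. If $\lambda=0$ and $\hat V$ is not positive definite, then $\Phi\hat\Sigma$ has an eigenvalue $-1$. As $M\succeq0$, this forces $\|\Delta\|\ge1$, and the claim follows again.

It remains to consider $W=\hat V\succ0$. With $\delta=\|\Delta\|$, we have $(1-\delta)\hat V\preceq V\preceq(1+\delta)\hat V$.

If $\delta>1/2$, the test in line 6 ensures that the risk is at most $2(1+\delta)\le12\delta^2$. Also $1\le12\delta^2$.

If $\delta\le1/2$, let $b$ minimize $b^\top Vb$ subject to $b_0=1$. Then $\hat b^\top\hat V\hat b\le b^\top\hat Vb\le2\sigma_S^2$, so the test passes. The vector $u=\hat b-b$ has $u_0=0$, and therefore $u^\top Vb=u^\top\hat V\hat b=0$. It follows that

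$$r_t=u^\top Vu=u^\top(V-\hat V)\hat b\le\delta\sqrt{2r_t}\sqrt{2\sigma_S^2}.$$

Thus $r_t\le4\delta^2\sigma_S^2$. □

**Theorem 1.** *For every pattern sequence allowed by the Assumption, PA-Predict satisfies*

$$\mathrm{Reg}(T)\le24+160\,\nu p\ln(8n^2\kappa^2T)=O\big(\nu D^2\log(D\kappa T)\big).\tag{7}$$

*The same bound holds for the relative regret $E\sum_t\min\{1,r_t/\sigma^2_{S^t}\}$. The expected time per request is $O(D^6\log(\nu D\kappa T))$.*

*Proof.* Sum Lemma 3 and apply (3) and Lemma 2. Each leverage evaluation and each update costs $O(p^3)$, and (6) bounds the expected number of halvings. □

The relative bound remains informative for patterns whose Bayes risk is exponentially small. The algorithm also learns the distribution of the observed entries.

**Corollary 1.** *For centered Gaussian data, the bound (7) also holds for*

$$E\sum_t d_{TV}^2\big(N(0,W_t),N(0,\Sigma_{A^t})\big).$$

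*Proof.* If $\lambda=0$ and $\|\Delta\|_F\le1/2$, then $W=\hat V$. The Kullback–Leibler divergence of $N(0,V)$ from $N(0,W)$ is then at most $\|\Delta\|_F^2/2$, and Pinsker's inequality applies. In every other case the bound in Lemma 3 is at least one. □

### C. A matching lower bound

The following estimate is used here and in Section VI.

**Lemma 4.** *Suppose the entries of $X$ fall into two groups. The first is orthonormal in $L_2$. Each entry of the second has second moment at most $R^2$ and contains its own independent centered noise of standard deviation at least $\epsilon$, where $\epsilon\le1\le R$. Then $\Sigma\succeq\epsilon^2I/(9R^2n)$.*

*Proof.* Take a unit coefficient vector $(\alpha,\beta)$, split by group, and let $r$ be the $L_2$ norm of the corresponding linear combination. The noise terms give $|\beta|\le r/\epsilon$. The triangle inequality gives $|\alpha|\le r+R\sqrt n|\beta|$. Hence $1\le|\alpha|+|\beta|\le3R\sqrt n\,r/\epsilon$. □

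In the next construction the pattern sets the gain of an amplifier. Each doubling of the gain forces the learner to acquire one more bit of every unknown parameter.

**Theorem 2.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $D\ge4$, $C_1D\le\kappa\le\exp(2^{D/4})$ and $T\ge D^3\ln\kappa$. There is a fixed pattern sequence on which every learner, for some centered Gaussian law satisfying the Assumption, has*

$$\mathrm{Reg}(T)\ge c_1D^2\ln(\kappa T).$$

*Proof.* (1) *Construction.* Let $m=\lfloor D/4\rfloor$. Choose an integer $0\le\ell\le m$, and put $J=2^\ell$ and $\epsilon=4^{-J}/30$. Let $g\in\mathbb R^m$ and $u_0,\dots,u_\ell$ be independent standard normal variables. Each occurrence of $\xi$ denotes a further independent standard normal.

The label is $u_0+\xi$. The features are the entries of $g$, together with

$$U_b=\langle\theta_b,g\rangle+u_\ell+\epsilon\xi\quad(1\le b\le m),$$

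$$C_{i,a}=u_i-2^{-1-a2^{i-1}}u_{i-1}+\epsilon\xi\quad(1\le i\le\ell,\ a\in\{0,1\}).$$

Any remaining features are independent standard normals. The unknowns are the vectors $\theta_b\in[-m^{-1/2},m^{-1/2}]^m$.

Halving all entries makes their variances at most one and divides the regret by four. By Lemma 4, the smallest eigenvalue is then at least $1/(C_0D16^J)$ for an absolute constant $C_0$. We analyze the unscaled variables.

For $0\le j<J$, pattern $(b,j)$ contains $g$, $U_b$ and $C=(C_{i,a_i})_{i\le\ell}$, where $j=\sum_i a_i2^{i-1}$. Its gain is $G=2^{\ell+j}\le4^J$.

(2) *One slot.* Put $w=G(U_b-\langle\theta_b,g\rangle)$. Unrolling the chain gives

$$w=u_0+(\text{a known linear function of }C)+\text{noise},$$

where the noise has standard deviation at most $3G\epsilon\le0.1$.

Even without their noise, the readings $C$ leave $(u_0,\dots,u_\ell)$ free along a vector whose $i$-th entry is at most $2^{-i}$, with equality at $i=0$. Hence $\operatorname{Var}(u_0\mid C)\ge3/4$, and so $\operatorname{Var}(u_0\mid C,X_0)\ge3/7$. It follows that

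$$\operatorname{Cov}(w,X_0\mid C)\ge0.65,\qquad\operatorname{Var}(w\mid C)\le1.21,\qquad\operatorname{Var}(w\mid C,X_0)\ge1/4.$$

The Bayes predictor is therefore a known function of the features minus $\beta G\langle\theta_b,g\rangle$, with a known $\beta\ge1/2$. Given $g$, the Fisher information about $\theta_b$ in the whole slot is at most $4G^2gg^\top$.

(3) *Bayes risk.* Give the coordinates of the $\theta_b$ independent cosine-squared priors, so that each $\theta_b$ has prior information $\pi^2mI$. The van Trees inequality [20] states that every estimator of $\langle\theta_b,g\rangle$ has Bayes risk at least $|g|^4/(g^\top\mathcal Ig)$, where $\mathcal I$ is the sum of the prior and data information.

Consider the slots that use $U_b$. Apply the inequality conditionally on their vectors $g_s$, and then average using the Cauchy–Schwarz inequality. The prior-averaged regret in slot $t$ is at least

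$$\frac{G_t^2}{4}\cdot\frac{m^2}{\pi^2m^2+4m(m+2)G_t^2+4m\sum_{s<t}G_s^2}\ \ge\ \frac{mG_t^2}{88mG_t^2+16\sum_{s<t}G_s^2}.\tag{8}$$

(4) *Schedule.* Give each $b$ a block of $\lfloor T/m\rfloor$ slots. Use $m$ slots at each level $j=0,\dots,J-1$ in increasing order, and spend the rest of the block at the top level.

In the $k$-th slot of a level, $\sum_{s<t}G_s^2\le(m/3+k)G_t^2$. So (8) is at least $m/(96(m+k))$. The first $mJ$ slots of a block contribute $\Omega(mJ)$. Its top level contributes $\Omega(m\ln(T/D^2))$, provided $J\le\ln\kappa$. Since $T\ge D^3$, the total is $\Omega(D^2\max\{J,\ln T\})$.

Set $C_1=16C_0$, and take the largest $\ell\le m$ with $C_0D16^J\le\kappa$. Then $J\le\ln\kappa$. If $\ell<m$, we have $\ln\kappa\le6J+\ln(C_0D)$. If $\ell=m$, we have $\ln\kappa\le2J$. In both cases $\max\{J,\ln T\}=\Omega(\ln(\kappa T))$. □

In this range the minimax regret is therefore $\Theta(D^2\log(\kappa T))$, and it is attained in polynomial time. With no bound on $\kappa$, adversarial outages force regret exponential in $D$.

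## V. Extensions

### A. Random outages

Theorem 2 presents the patterns in order of increasing difficulty. When patterns are i.i.d., one sample can be reused at all scales.

**Theorem 3.** *Suppose in addition that the pairs $(S^t,X^t)$ are i.i.d., and let $\epsilon,\delta\in(0,1)$. From $\mathrm{poly}(D,\nu,1/\epsilon,\log(1/\delta))$ requests one can compute a predictor whose excess risk over $f_S^*$ is at most $\epsilon$, with probability at least $1-\delta$. The number of requests does not depend on $\kappa$. The running time is polynomial in that number and in $\log\kappa$.*

*Proof.* We maintain $(\hat\Sigma,H)$ with $\Psi\le1$, starting as in PA-Predict. For each pattern we now use the least $\lambda\ge0$ with $h(\lambda)\le1/4$.

Put $K=\Phi H^{-1/2}$ and $x=H^{1/2}e$. Then $|x|\le1$ and $\Delta=Kx$, so

$$\|\Delta\|_F^2\le h,\qquad\|M\|\le3/2,\qquad\|\Phi\|\le3\kappa/2.$$

By the proof of Lemma 3, lines 6–8 have excess risk at most $16Eh$.

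Define the statistics $\Gamma=K^*K$ and $g=K^*(zz^\top-\Phi\hat\Sigma)$. They satisfy $\operatorname{tr}\Gamma=h$, $Eg=(E\Gamma)x$ and $E|g|^2\le\nu$. Let $\tau=\epsilon/(1000p^3)$. Clipping each coordinate of $g$ to $[-\nu/\tau,\nu/\tau]$ changes its mean by at most $\tau$.

(1) *Uniform estimation.* For each of the $2^D$ patterns, the statement that an entry of $\Gamma$ or of the clipped $g$ exceeds a threshold is an existential formula over the reals in $(\hat\Sigma,H,X_A)$. It has polynomially many variables and polynomial conditions of bounded degree. Indeed, matrix square roots and inverses are specified by polynomial equations, positive semidefiniteness by factorizations, and $\lambda$ by

$$\lambda\ge0,\qquad h\le1/4,\qquad\lambda(h-1/4)=0.$$

Goldberg and Jerrum [21] show that formulas with a bounded number of quantifier blocks, polynomially many variables, and at most exponential length and degree define classes of polynomial VC dimension. Our statistics thus have pseudo-dimension $\mathrm{poly}(D)$. By uniform convergence for bounded classes [22], the stated sample size estimates all their means within $\tau$, for all $(\hat\Sigma,H)$ simultaneously, with probability at least $1-\delta$. Call the empirical means $\hat\Gamma$ and $\hat g$.

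(2) *Shrinking the ellipsoid.* If $\operatorname{tr}\hat\Gamma\le\epsilon/32$, then $16Eh\le\epsilon$ and we stop. Otherwise $\hat\Gamma$ has a unit eigenvector $v$ with eigenvalue $\gamma>\epsilon/(32p)$. The number $b=\langle v,\hat g\rangle/\gamma$ satisfies

$$|b-\langle v,x\rangle|\le3p\tau/\gamma\le1/(10p).$$

Replace $\hat\Sigma$ by $\hat\Sigma+bH^{-1/2}v$, and $H$ by

$$H'=H^{1/2}\big[(1-1/p)(I-vv^\top)+100\,vv^\top\big]H^{1/2}.$$

The new potential is at most $1-1/p+1/p^2\le1$. The determinant grows by a factor $100(1-1/p)^{p-1}>30$.

Finally, $\gamma vv^\top\preceq\hat\Gamma$, and $H^{1/2}\hat\Gamma H^{1/2}$ is an average of operators $\Phi^*\Phi$. Hence

$$\|H'\|\le(1-1/p)\|H\|+O(p\kappa^2/\epsilon).$$

So $\|H\|=O(p^2\kappa^2/\epsilon)$ throughout, and the procedure stops within $O(p\log(p\kappa/\epsilon))$ steps. □

### B. Structured and context-dependent models

The second moments may depend on an observed context, such as time of day. They may also have few parameters, as when they are stationary along a road.

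**Proposition 1.** *Suppose the Assumption holds for $X_A^t$ with second-moment matrix $V^t(\vartheta)$. Here $\vartheta\in\mathbb R^p$ is unknown, $|\vartheta|\le R$ for a known $R\ge1$, and $V^t$ is a linear map revealed with $S^t$ that satisfies $\|V^t(q)\|_F\le|q|$. Then (7) holds with this $p$ and with $R$ in place of $n$.*

*Proof.* Run the algorithm on $\mathbb R^p$ with $\Phi q=W^{-1/2}V^t(q)W^{-1/2}$. Start from $H=I/R^2$, and start each search at $\lambda=3\nu R\sqrt p$. Since $V^t(\vartheta)\succ0$, every $k_{aa}$ is positive, so (3) holds. Lemmas 1–3 are unchanged. □

### C. Missing and delayed feedback

**Proposition 2.** *If each label is lost independently with probability $p_m$, the bound (7) holds after division by $1-p_m$. If labels are delayed by at most $L_{\max}$ slots, it holds after multiplication by $L_{\max}+1$.*

*Proof.* In the first case, update only on labeled slots. The analysis bounds the expected sum of $r_t$ over those slots, and $r_t$ is determined before the label is lost. In the second case, run $L_{\max}+1$ copies in rotation. □

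## VI. Situation-Dependent Retrieval

### A. The model and its statistical cost

We now let features be read one at a time. A *retrieval rule* chooses the next feature, or stops, using its own coins and the values already read. The label is always revealed. These are the sequential missing-at-random mechanisms of [23].

The data in this section are Gaussian, with $\Sigma_{ii}\le1$ and $\Sigma\succeq I/\kappa$. The density of a transcript is the normal density of its observed entries times a factor that does not involve $\Sigma$. In particular, $f_S^*$ is still the conditional mean of the label. A standard mixture argument shows that adaptivity costs little statistically.

**Proposition 3.** *For $T\ge2$, one learner with unrestricted running time achieves $\mathrm{Reg}(T)=O(D^2\log(D\kappa T)\log T)$ under every retrieval rule.*

*Proof.* Rounding means and covariances gives $(2D\kappa T)^{O(D^2)}$ normal laws, one of which is within Kullback–Leibler divergence $1/T$ of the truth. Put the uniform prior on them. The posterior does not depend on the retrieval rule.

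The divergence of the true transcript law from the mixture is $O(D^2\log(D\kappa T))$. By the chain rule, this also bounds the sum of the expected divergences of $N(f_S^*,\sigma_S^2)$ from the predictive law of the label. If $\mu$ is the predictive median, Pinsker's inequality bounds each divergence below by a constant times $\min\{1,(\mu-f_S^*)^2\}$.

Predict $\mu$ clipped to $[-B,B]$, where $B=2+2\sqrt{\ln T}$. Then

$$(y-f_S^*)^2\le8B^2\min\{1,(\mu-f_S^*)^2\}+2(|f_S^*|-B)_+^2.$$

By Jensen's inequality, the last term has mean at most $2E(|X_0|-B)_+^2\le2/T$. Summing over $t$ proves the claim. □

### B. A hard family

For $s\in\{\pm1\}^\ell$ and $a\in\{0,1\}^\ell$, put $\chi_s(a)=\prod_js_j^{a_j}$. We use the standard assumption on learning parity with noise (LPN), made for constant noise in [24] and for low noise in [25].

**LPN assumption at noise rate $\eta=\eta(\ell)\le1/3$.** *Let $s$ be uniform. Consider polynomially many pairs $(a,\tilde\chi)$, where $a$ is uniform and $\tilde\chi$ is $\chi_s(a)$ flipped with probability $\eta$. No polynomial-time algorithm distinguishes these from uniform pairs with non-negligible advantage.*

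Here negligible means $\ell^{-\omega(1)}$.

The idea is to pass a hidden variable along a chain of sensors, each of which multiplies it by a secret sign. Multiplying a centered Gaussian vector by a sign leaves its law unchanged. The retrieval rule therefore reads weak auxiliary sensors until the relevant conditional means are almost zero, and only then reads the next link. Only the product of the signs remains visible.

**Sensors.** Put

$$\delta=\ell^{-7},\qquad\rho=\min\Big\{1,\ \frac{\ln((1-\eta)/\eta)}{\ln\ell}\Big\},\qquad\mathcal O=\delta\mathbb Z\cap[-\delta^{-2},\delta^{-2}].$$

Let $\mathcal T$ be the set of powers of two in $[4^{-\ell},\ell^{-3}]$. Take independent variables $X_0,u_0\sim N(0,1)$ and $u_1,\dots,u_\ell\sim N(0,\delta^{-2})$. As before, each $\xi$ is a fresh standard normal. Besides the constant feature, stage $j\in\{1,\dots,\ell\}$ has the following sensors.

- **Trims.** For each $\tau\in\mathcal T$, there are $\ell^2$ independent standard normals, said to have scale $\tau$. Let $\zeta_j$ be the sum of these trims, each multiplied by its scale, plus $\delta\xi$. Put $\zeta_0=0$.
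- **Probes.** For each $\tau\in\mathcal T$, there are $\ell^2$ sensors of the form $\tau u_j+\xi$.
- **Links.** For each $b\in\{0,1\}$ and $o\in\mathcal O$, there is the sensor
$$u_j-s_j^b(u_{j-1}+\zeta_{j-1}-o)+\delta\xi.$$

There are also an **end sensor** $u_\ell+\zeta_\ell+\xi$ and a **key sensor** $X_0+\rho u_0+\xi$.

The number of sensors and their second moments are polynomial in $\ell$. Rescale the links, probes, end sensor and key by one known polynomial factor so that their second moments are at most one. The constant, label and trims are orthonormal, so Lemma 4 gives $\kappa=\ell^{O(1)}$. Adding independent sensors that are never read makes $\kappa\le D=\ell^{O(1)}$. We describe the readings before rescaling.

The next lemma explains how a conditional mean is driven to zero.

**Lemma 5.** *There is a constant $c_0\in(0,1]$ with the following property. Let $m_{k+1}=m_k+\sigma_kZ_k$, where $Z_k$ is standard normal given the past, and $\sigma_k\in[c_0|m_k|/8,\ c_0|m_k|]$ is determined by the past. Stop with success when $|m_k|\le2^{-\ell}$. Otherwise stop with failure when $|m_k|>\ell^{-3}$ or $k=\ell^2$. If $E|m_0|=O(\delta)$, the probability of failure is $O(\ell^{-2})$.*

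*Proof.* Taylor expansion gives $E|1+\sigma Z|^{1/2}=1-\sigma^2/8+O(\sigma^3)$. For small $c_0$, this is at most some $q<1$ throughout $[c_0/8,c_0]$. Thus $q^{-k}|m_k|^{1/2}$ is a nonnegative supermartingale until stopping. Its initial mean is $O(\ell^{-7/2})$. By the maximal inequality, the failure probability is at most

$$O(\ell^{-7/2})\big(\ell^{3/2}+q^{\ell^2}2^{\ell/2}\big)=O(\ell^{-2}).\qquad\square$$

To *steer* a conditional mean $m$, the rule repeatedly reads an unused sensor with scale $\tau\in(c_0|m|/4,\ c_0|m|/2]$, and stops as in Lemma 5. For large $\ell$, such a sensor is always available.

**Retrieval rule.** Draw $a\in\{0,1\}^\ell$ uniformly and put $o_0=0$. Write $v_j=u_j+\zeta_j-o_j$, so that $v_0=u_0$. For $j=1,\dots,\ell$, do the following.

1. Read the link of stage $j$ with indices $(a_j,o_{j-1})$.
2. Steer the conditional mean of $u_0$ using the probes of stage $j$.
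3. Let $o_j\in\mathcal O$ be nearest to the conditional mean of $u_j$. Fail if their distance exceeds $\delta$.
4. Steer the conditional mean of $v_j$ using the trims of stage $j$.

After a failure, nothing more is read. If all stages succeed, read the end sensor, and let $w$ be the resulting conditional mean of $u_0$. Read the key if and only if $1/2\le|w|\le1$.

It remains to specify the model under which the rule computes these means. In the *recentered process*, after each successful stage $j$, we subtract from the pair $(u_0,v_j)$ its conditional mean given $s$, $a$ and the readings. The recentered pair is then used in later readings. The rule computes all means in the recentered process with $s=(1,\dots,1)$. These are Gaussian conditioning calculations, so the rule runs in polynomial time and does not use the secret.

**Lemma 6.** *For large $\ell$ and every $s$, the law of a slot is within total variation $2^{-\Omega(\ell)}$ of its recentered law. Under the recentered law:*

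1. *Given $a$, the law of the readings before the key does not depend on $s$, and it can be sampled in polynomial time.*
2. *The key is read with probability at least $1/4$.*
3. *When read, the key equals $X_0+Z$. Given $a$ and the earlier readings, $X_0\sim N(0,1)$ and $Z\sim N(\chi_s(a)\rho w,\varsigma^2)$ are independent. The variance $\varsigma^2\in[1,2]$ is computable from those readings.*

*Proof.* (1) *The signs are hidden.* Put $\chi_j=\prod_{i\le j}s_i^{a_i}$. At the start of stage $j$ of the recentered process, the pair $(\chi_{j-1}u_0,v_{j-1})$ is conditionally a centered Gaussian. It therefore has the same conditional law as $(\chi_ju_0,s_j^{a_j}v_{j-1})$.

The readings of stage $j$, and $v_j$, depend only on $s_j^{a_j}v_{j-1}$, earlier readings and fresh variables. By induction, the joint law of the readings and $(\chi_ju_0,u_j,v_j)$ does not depend on $s$. The quantities computed by the rule are thus the true conditional moments of $\chi_ju_0$, $u_j$ and $v_j$. This proves statement 1.

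(2) *The stages succeed.* All covariance entries of $(u_0,v_0)$ equal one. We claim that each stage changes the conditional covariance entries of the tracked pair by $O(\ell^{-4})$, so that they remain $1+O(\ell^{-3})$.

Write the link reading as $N=u_j-\bar v$, where $\bar v=s_j^{a_j}v_{j-1}-\delta\xi$. Its variance is at least $\delta^{-2}$, and its covariances with $\chi_ju_0$ and $\bar v$ are $O(1)$. Conditioning on $N$ changes the covariance of this pair by $O(\delta^2)$. It gives $\chi_ju_0$ a conditional mean of expected size $O(\delta)$. Given $N$, the variable $u_j$ is a translate of $\bar v$.

A probe of scale $\tau$ changes each covariance entry by $O(\tau^2)$. It moves the mean of $\chi_ju_0$ by a centered Gaussian with standard deviation in $[\tau/2,2\tau]$. So Lemma 5 applies to step 2, and the total covariance change is $O(\ell^2\cdot\ell^{-6})$.

The conditional mean of $u_j$ has second moment at most $\delta^{-2}$. Step 3 therefore fails with probability at most $\delta^2$.

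The variable $\zeta_j$ has variance $O(\ell^{-4})$ and is independent of the readings before step 4. A trim of scale $\tau$ moves the mean of $v_j$ by $N(0,\tau^2)$ and leaves the mean of $u_0$ unchanged. So Lemma 5 applies to step 4, and the claim follows.

All stages thus succeed with probability $1-O(1/\ell)$. Given success, $w$ is conditionally a centered Gaussian with variance $1/2+o(1)$. The probability that $1/2\le|w|\le1$ tends to a number greater than $0.3$, which proves statement 2. After the end sensor, $u_0$ has conditional mean $\chi_s(a)w$ and conditional variance at most one. The label enters no earlier reading. This proves statement 3.

(3) *Recentering is negligible.* After a successful stage, and before recentering, the conditional mean of $(u_0,v_j)$ has norm at most $2^{1-\ell}$. Its covariance has smallest eigenvalue $\Omega(\delta^2)$, because $\zeta_j$ contains an unread term $\delta\xi$. Recentering changes this conditional law by $O(2^{-\ell}/\delta)$ in total variation.

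Later readings depend on the earlier hidden variables only through this pair. Introducing the recenterings one at a time, in order, gives total distance $O(\ell2^{-\ell}/\delta)$. □

### C. Hardness of learning

**Theorem 4.** *Assume LPN at noise rate $\eta$. Consider the Gaussian family above, for which $\kappa\le D$, with i.i.d. slots and the retrieval rule known to the learner. For every polynomial-time learner, every polynomial horizon $T=T(D)$ and all large $\ell$, the regret averaged over $s$ satisfies*

$$\mathrm{Reg}(T)\ge\rho^2T/600.$$

*This is $\Omega(T/\log^2D)$ for constant $\eta$. It is $\Omega(T)$ for $\eta=\ell^{-\gamma}$ with any fixed $\gamma\in(0,1)$.*

*Proof.* (1) *Simulating a slot.* Given a pair $(a,\tilde\chi)$, sample the readings before the key as in Lemma 6, and sample $X_0$. If the key is read, let $\varphi_\pm$ be the densities of $N(\pm\rho w,\varsigma^2)$. Put

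$$\bar\varphi=\frac{\varphi_++\varphi_-}2,\qquad \omega(z)=\operatorname{clip}_{[-1,1]}\Big(\frac{\tanh(\rho wz/\varsigma^2)}{1-2\eta}\Big).$$

Draw $Z$ from $\bar\varphi\,(1+\tilde\chi\omega)$ and report the key $X_0+Z$. This is a probability density because $\bar\varphi$ is even and $\omega$ is odd. It is sampled by drawing $|Z|$ first and then the sign.

Suppose $\tilde\chi$ is a noisy parity. Averaging over the flip gives the density $\bar\varphi\,(1+(1-2\eta)\chi_s(a)\omega)$. This equals $\varphi_{\chi_s(a)}$ wherever clipping is inactive. By the choice of $\rho$, that includes all $|z|\le\frac12\ln\ell$. The remaining mass is $\exp(-\Omega(\ln^2\ell))$. With Lemma 6, the $T$ simulated slots are negligibly far from real slots with secret $s$.

Suppose instead that $\tilde\chi$ is uniform. Then $Z$ has density exactly $\bar\varphi$. This is the recentered law with $\chi_s(a)$ replaced by a fresh hidden sign $\chi$ in every slot.

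(2) *The gap in risk.* Under the recentered law, the best predictor that knows the sign $\chi$ outputs $(Y-\chi\rho w)/(1+\varsigma^2)$ when the key $Y$ is read, and zero otherwise. Its risk $R_0$ does not depend on $s$. Its error has bounded fourth moment under both the real and recentered laws. So the real benchmark has risk at most $R_0$ plus a negligible term.

With a fresh hidden sign, every predictor has risk at least

$$R_0+E\Big[\mathbf 1\{\text{key read}\}\,\frac{\rho^2w^2}{(1+\varsigma^2)^2}\Big(1-\tanh^2\frac{\rho wY}{1+\varsigma^2}\Big)\Big].$$

Here $1+\varsigma^2\in[2,3]$ and $\rho^2/4\le\rho^2w^2\le1$. Using $|\tanh x|\le|x|$, the conditional mean of the $\tanh^2$ term is at most $3/4$. The risk is therefore at least

$$R_0+\tfrac14\cdot\tfrac{\rho^2}4\cdot\tfrac19\cdot\tfrac14=R_0+\rho^2/576.$$

(3) *The distinguisher.* Run the learner on $T$ simulated slots. To score it, clip predictions and labels to $[-\ell,\ell]$ and compute the average squared loss $\bar L$. Accept with probability $\bar L/(4\ell^2)$.

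Clipping both arguments cannot increase the loss, and it changes a standard normal label negligibly in $L_2$. Up to negligible terms, noisy parities give $E\bar L\le R_0+\mathrm{Reg}(T)/T$, while uniform pairs give $E\bar L\ge R_0+\rho^2/576$. The LPN assumption makes these two expectations negligibly close. Since $\rho\ge\ln2/\ln\ell$, the theorem follows. □

The same normal laws are learned by PA-Predict under any outages that do not depend on the current readings. Proposition 3 learns them under the rule above, given unlimited time. The hardness comes from adaptive retrieval.

## VII. Conclusions

We studied the context-dependent benchmark when the situation is the set of available features. Under adversarial outages, its minimax regret is $\Theta(D^2\log(\kappa T))$ in the range of Theorem 2, and a polynomial-time algorithm attains it. Under i.i.d. outages, the sample complexity is independent of conditioning. Under adaptive retrieval the statistical cost barely changes, but efficient learning would break LPN.

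Our results are theoretical, and we have not tested the algorithm on traffic data. The hard retrieval rule uses many rounds of adaptivity within each request. Whether a constant number of rounds always permits efficient learning remains open.
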